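# Untuned Polyak–Ruppert Averaging Has a Half-Exponential Burn-In Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear stochastic approximation (SA) with Polyak–Ruppert averaging attains the optimal covariance with step sizes that ignore the problem. Recent finite-time bounds for two-time-scale SA confirm this under Markovian noise, up to a remainder with a problem-dependent constant. We determine how soon the leading term can take over.

Let $L$ be the product of the mixing time and a Lyapunov condition number, and let $h$ be an explicit convex function with $h(h(x))=e^x$. Over all deterministic schedules of the two step sizes that attain the optimal covariance, the best worst-case burn-in time is $h(L)^{2+o(1)}$. This exceeds every quasi-polynomial and is below $\exp(L^\epsilon)$ for every $\epsilon>0$. The lower bound holds along a sequence $L\to\infty$, already for scalar problems with two states, and also for i.i.d. noise. An explicit, nearly harmonic schedule matches it in every dimension.

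For the customary steps $k^{-\xi}$, the burn-in time is $\exp(\Theta(L^{(1-\xi)/\xi}))$. When the slow iterate feeds back into the fast one, it is at least exponential in $L$ for every decreasing fast step size.

## 1 Introduction

Stochastic approximation [RM51] solves an equation from noisy evaluations. Its linear two-time-scale form, driven by a Markov chain $\{O_k\}$, is

$$
\begin{aligned}
y_{k+1}&=y_k+\beta_k\big(b_1(O_k)-A_{11}(O_k)y_k-A_{12}(O_k)x_k\big),\\
x_{k+1}&=x_k+\alpha_k\big(b_2(O_k)-A_{21}(O_k)y_k-A_{22}(O_k)x_k\big).
\end{aligned}\tag{1}
$$

In its best-known instance, the slow iterate averages the fast one:

$$
x_{k+1}=x_k+\alpha_k\big(b(O_k)-A(O_k)x_k\big),\qquad y_{k+1}=y_k+\beta_k(x_k-y_k).\tag{2}
$$

Haque, Khodadadian and Maguluri [HKM24] proved finite-time bounds for (1) whose leading term is the asymptotic covariance. For (2), with $\alpha_k=\alpha/(k+1)^\xi$, $1/2<\xi<1$ and $\beta_k=1/(k+1)$, they obtain

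$$
\Big\|\mathbb E(y_n-x^*)(y_n-x^*)^\top-\frac{\Sigma}{n+1}\Big\|\le \frac{c_p}{(n+1)^{1+\frac12\min(\xi-1/2,\,1-\xi)}}.\tag{3}
$$

They stress that the algorithm needs no projection, no tuned step size and no discarded initial segment. The constant $c_p$, however, depends on the problem, and it decides when (3) becomes informative. One might hope that a sharper analysis, or a better schedule, would make it polynomial in the problem parameters. We show that neither can, and we identify the best possible dependence.

Our contributions are the following.

1. **Optimal Burn-In Time:** The optimum over all efficient schedules in (2) is $h(L)^{2+o(1)}$, where $h\circ h=\exp$. The lower bound assumes no monotonicity or parametric form for either step size.
2. **Explicit Finite-Time Bound:** We prove a dimension-free bound with the exact leading term for a broad family of step sizes. Together with our lower bound, it gives $\log c_p=\Theta(L^{(1-\xi)/\xi})$ in (3).
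3. **Coupled Recursions:** A four-dimensional instance of (1) has burn-in time $2^{\Omega(L)}$, although its slow drift matrix is the identity.
4. **Restarted Averages:** One more running sum makes the burn-in time polynomial. However, no convex averaging removes the half-exponential constant from a bound that is valid at all times.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the results, Section 5 explains the main argument, and Section 6 concludes. Complete proofs are in the appendices.

**Table 1.** Time until the leading term governs the mean squared error.

| Reference | Recursion | Step sizes | Burn-in time |
|---|---|---|---|
| [MPWB21, DMNS22] | tail average | tuned | polynomial (leading term up to a constant factor) |
| [HKM24] | (2) | untuned, $k^{-\xi}$ | finite |
| Corollary 4.3 | (2) | untuned, $k^{-\xi}$ | $\exp\Theta(L^{(1-\xi)/\xi})$ |
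| **Theorem 4.1** | (2) | **best untuned** | $h(L)^{2+o(1)}$ |
| Theorem 4.4 | (1) | any decreasing $\alpha_k\gg\beta_k=1/(k+1)$ | at least $2^{\Omega(L)}$ |

## 2 Related Work

**Asymptotic Analysis:** The optimality of averaging goes back to [Rup88, PJ92], and was extended to Markovian noise in [BCD+21]. The covariance of (1) was identified in [KT04]. Lauand and Meyn [LM24] showed that Markovian bias can destroy the $1/n$ rate when $\xi<1/2$.

**Finite-Time Analysis:** Kaledin et al. [KMN+20] obtained the rate $O(\beta_n)$ for (1) under small-step conditions, together with a lower bound of that order. The polynomial guarantees of [MPWB21, DMNS22] use problem-dependent step sizes and discard initial iterates. Sharp Gaussian approximation rates for averaged linear SA appear in [BMNS26]. Sharpness there refers to the dependence on $n$, whereas we study the dependence on the problem when the schedule is fixed first.

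**Untuned Step Sizes:** Each of the two effects behind our lower bound is known. Nemirovski et al. [NJLS09] showed that steps that are too small can make convergence very slow. Moulines and Bach [MB11] observed that steps that are too large produce an exponential term, and that averaging forgets initial conditions slowly.

The closest lower bound is that of Yang et al. [YLFH23]. They prove that exponential dependence on the smoothness constant is unavoidable for stochastic gradient descent with steps $\eta/\sqrt k$. Their mechanism is overshooting in individual steps, which our normalization excludes. Chen, Maguluri and Zubeldia [CMZ23] use runs of expansive updates to rule out light tails, and our two-state example uses the same kind of event.

To our knowledge, the trade-off between the two effects has not previously been optimized over schedules, and no earlier result excludes a polynomial burn-in time for (2). Half-exponential functions were studied by Kneser [Kne50]. They arise through a similar self-composition in circuit complexity [MVW99].

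**Reinforcement Learning:** For on-policy temporal difference (TD) learning, Li et al. [LSBV26] analyze the last iterate under a parameter-free schedule. Lee and Orabona [LO26] include a variant of averaged TD(0) that does not use the mixing time, with upper bounds whose prefactors are doubly exponential in it. Our lower bounds concern the general Hurwitz class of [HKM24], and make no claim about the smaller on-policy class.

## 3 Problem Formulation

A *problem* consists of a chain, functions $A(\cdot)$ and $b(\cdot)$ in any finite dimension, and a deterministic initial point $x_0=y_0$.

**Assumption 3.1.** The chain is finite, irreducible and aperiodic, has kernel $P$, and starts from its stationary law $\mu$.

Its mixing time is $\tau=\min\{j\ge1:\max_o d_{TV}(P^j(\cdot|o),\mu)\le1/4\}$. We write $A$ and $b$ for the stationary means.

**Assumption 3.2.** The matrix $-A$ is Hurwitz. With $x^*=A^{-1}b$ and $\tilde b(o)=b(o)-A(o)x^*$, we have $\|A(o)\|\le1$ and $\|\tilde b(o)\|\le1$ for all $o$, and $\|x_0-x^*\|\le1$.

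Let $Q$ solve $A^\top Q+QA=I$, and put $\kappa=\max(1,\|Q\|)$. For $L\ge1$, let $\mathcal P(L)$ be the class of problems satisfying both assumptions with $\tau\kappa\le L$.

**Assumption 3.3.** A *schedule* is a pair of deterministic sequences $\alpha_k,\beta_k\in[0,1]$, which is the same for all problems.

We write $T_n=\sum_{k<n}\alpha_k$. Let $\hat b=\sum_{j\ge0}P^j\tilde b$, and define the stationary martingale differences

$$
\zeta_{k+1}=A^{-1}\big(\hat b(O_{k+1})-P\hat b(O_k)\big).
$$

Their covariance $\Sigma$ is the Polyak–Ruppert covariance in (3). Put $\sigma^2=\operatorname{tr}\Sigma$.

**Definition 3.4.** A schedule is *efficient* if $\limsup_n n\,\mathbb E\|y_n-x^*\|^2\le\sigma^2$ for every problem. Its *burn-in time* $N(L)$ is the least positive integer such that

$$
\mathbb E\|y_n-x^*\|^2\le\frac{2\sigma^2+1}{n}\qquad\text{for all }n\ge N(L)\text{ and all problems in }\mathcal P(L).
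$$

Its *halving time* $H(L)$ is defined in the same way, with $1/4$ on the right. Either may be infinite.

Every schedule that obeys a bound of the form (3) is efficient.

## 4 Main Results

Define $h:[0,\infty)\to[1/2,\infty)$ recursively by

$$
h(x)=\begin{cases}x+\frac12,&0\le x\le\frac12,\\ e^{x-1/2},&\frac12\le x\le1,\\ \exp\big(h(\log x)\big),&x\ge1.\end{cases}
$$

By Lemma C.1, $h$ is convex and continuously differentiable, and $h(h(x))=e^x$.

**Theorem 4.1.**

(a) *Every efficient schedule satisfies*

$$
\limsup_{L\to\infty}\frac{\log H(L)}{\log h(L)}\ge1,\qquad \limsup_{L\to\infty}\frac{\log N(L)}{\log h(L)}\ge2 .
$$

*These bounds remain true if $\mathcal P(L)$ is restricted to scalar problems with at most two states, or to problems with i.i.d. noise. For the full class, we also have $H(H(L))\ge4^{L/5}$ for all large $L$.*

(b) *Let $\ell(u)=u-u/\log(e+u)$. The schedule*

$$
\alpha_k=\frac{h'\big(\ell(\log(k+1))\big)}{k+1},\qquad\beta_k=\frac1{k+1}\tag{4}
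$$

*is efficient, and satisfies $H(L)\le h(L)^{1+o(1)}$ and $N(L)\le h(L)^{2+o(1)}$.*

**Rare events:** The scalar lower bound is not an artifact of second moments. Its examples fail with probability at least $2^{-10}$.

**Additive noise:** The examples have $\sigma=0$, but this is inessential. Add $\varepsilon_kAv$ to $b(O_k)$, where $v$ is a unit vector and the $\varepsilon_k$ are independent signs. Then $\sigma=1$, and by conditional Jensen's inequality the mean squared error does not decrease.

### 4.1 Choice of step size

Call a schedule *regular* if $\beta_k=1/(k+1)$, $\alpha_0=1$, $\alpha_k$ is nonincreasing with limit $0$, and $(k+1)\alpha_k$ is nondecreasing and unbounded. For a small absolute constant $c_*$, fixed in the proof of Lemma C.4, set

$$
n_0=\min\{k:\alpha_k\le c_*/L\},\qquad m=\min\{k\ge n_0:(k+1)\alpha_k\ge16L\}.
$$

Write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. Theorem 4.1(b) follows from the next bound.

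**Theorem 4.2.** *There is an absolute constant $C$ such that, for every regular schedule, every problem in $\mathcal P(L)$ and every $n\ge1$,*

$$
\Big\|y_n-x^*-\frac1n\sum_{k=1}^n\zeta_k\Big\|_2\le\frac{6\sigma}{n}\sqrt{\frac L{\alpha_n}}+CL^4\,\frac{T_n+m\,e^{T_{n_0}}}{n}.\tag{5}
$$

*In addition, $\|y_n-x^*\|_2\le C\sqrt L\,e^{T_{n_0}}$.*

**Corollary 4.3.** *Let $\alpha_k=(k+1)^{-\xi}$ with $1/2<\xi<1$, and let $\beta_k=1/(k+1)$. Let $c_p(L)$ be the smallest constant for which (3) holds throughout $\mathcal P(L)$. Then $\log H(L)$, $\log N(L)$ and $\log c_p(L)$ are all $\Theta(L^{(1-\xi)/\xi})$, with constants depending only on $\xi$.*

The exponent $\xi=3/4$ recommended in [HKM24] therefore has burn-in time $\exp\Theta(L^{1/3})$. The schedule (4) has $\alpha_k=k^{-1+o(1)}$, and for large $L$ its burn-in time is shorter than that of every fixed $\xi$.

### 4.2 Averaging vs coupled time-scales

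For (1), put $\Delta=A_{11}-A_{12}A_{22}^{-1}A_{21}$, and let $Q_{22}$ solve $A_{22}^\top Q_{22}+Q_{22}A_{22}=I$. Let $\Sigma^y$ be the asymptotic covariance of [HKM24]. Their only tuning condition involves $\Delta$, and $\beta_k=1/(k+1)$ satisfies it when $\Delta=I$. Even then, feedback makes the burn-in time exponential.

**Theorem 4.4.** *For each $L\ge600$ there is an instance of (1) with $x,y\in\mathbb R^2$, i.i.d. noise, coefficients in $[-1,1]$, $-A_{22}$ Hurwitz, $\|Q_{22}\|\le L$, $\Delta=I$ and $\operatorname{tr}\Sigma^y=1$, which has the following property.*

*Start at the solution and take $\beta_k=1/(k+1)$. For every nonincreasing $\alpha_k\in[0,1]$ with $\alpha_k/\beta_k\to\infty$,*

$$
\mathbb E\|y_n-y^*\|^2>\frac3n\qquad\text{for some }n\ge10^{-4}\,2^{L/64}.
$$

### 4.3 Other averaging schemes

Tail averages can be maintained online with a few accumulators [LR19]. The next two results show what such schemes can and cannot repair.

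**Proposition 4.5.** *Let $\alpha_k=(k+1)^{-3/4}$. For $n\ge4$, let $s$ be the number of the form $2^{2^j}$ with $s^2\le n<s^4$, and output the average of $x_s,\dots,x_{n-1}$. This estimator is efficient, and its halving and burn-in times are polynomial in $L$.*

This estimator stores the sums started at $s$ and at $s^2$, which is one vector more than (2).

**Proposition 4.6.** *For each horizon $n$, choose deterministic steps $\alpha_k\in[0,1]$ and a deterministic convex combination $\bar x_n$ of $x_0,\dots,x_n$. Both may depend on $n$. Suppose that*

$$
\mathbb E\|\bar x_n-x^*\|^2\le K(L)/n\qquad\text{for all }n,L\ge1\text{ and all problems in }\mathcal P(L).
$$

*Then, for every integer $s\ge16$, we have $K(L)\ge h(L)/4$ at $L=s$ or at $L=h^{-1}(s)$. The schedule (4) achieves $K(L)\le h(L)^{1+o(1)}$.*

## 5 Proof Sketch

This section is informal. Suppose that a schedule halves the error on all of $\mathcal P(L)$ by time $s$.

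**An ill-conditioned problem forces large steps.** Take the noiseless scalar problem $A=1/(2L)$. Its iterates move by at most $T_s/(2L)$ up to time $s$, so $T_s\ge L$.

**A slowly mixing problem penalizes those steps.** Take a well-conditioned problem with mixing time about $s$ and a state in which $A(o)=-1$. With constant probability the chain stays in that state until time $2s$. The error then grows to at least $2^{T_s}\ge2^L$.

**Efficiency prevents forgetting.** An efficient estimator must weight all samples almost equally. We show that this forces $\prod_{s\le k<2s}(1-\beta_k)\to1/2$, however irregular the schedule is. The slow iterate therefore forgets only at a polynomial rate, and needs $e^{\Omega(L)}$ steps to recover.

These three facts give $H(H(L))\ge e^{\Omega(L)}$. Since an old error decays like $1/n$, pushing it below $n^{-1/2}$ squares the time, which explains the exponent 2. With i.i.d. noise, a non-normal matrix of dimension $O(\log s)$ replaces the slow chain. For the upper bound, (5) shows that $m$ and $e^{T_{n_0}}$ are the only superpolynomial costs, and (4) is chosen to control both.

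## 6 Conclusion and Future Directions

Tight finite-time bounds for untuned two-time-scale SA necessarily carry superpolynomial constants. For averaging, the optimal dependence is half-exponential, and we have determined its exponent.

Three questions remain open. The first is whether data-dependent step sizes give (2) a polynomial burn-in time. The second is the optimal burn-in time for i.i.d. noise in a fixed dimension. The third is whether non-monotone schedules can evade Theorem 4.4.

# Appendices

## A Notation

Translate so that $x^*=0$. The letter $C$ denotes absolute constants that may change from line to line. Define

$$
\Pi_{s,n}=\prod_{k=s}^{n-1}(1-\beta_k),\qquad w_{n,k}=\beta_k\Pi_{k+1,n}.
$$

Then $y_n=\Pi_{s,n}y_s+\sum_{k=s}^{n-1}w_{n,k}x_k$, which is a convex combination. For $n\ge2s$, put

$$
W_{s,n}=\sum_{k=s}^{2s-1}w_{n,k}=(1-\Pi_{s,2s})\,\Pi_{2s,n}.
$$

Since $Q=\int_0^\infty e^{-A^\top t}e^{-At}\,dt$ and $\|A\|\le1$, we have $I/2\preceq Q\preceq\kappa I$. The identity $\|v\|^2=2v^\top QAv$ gives $\|A^{-1}\|\le2\kappa$.

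The distance to stationarity after $j$ steps is at most $2^{-\lfloor j/\tau\rfloor}$ [LP17, Section 4.5]. Hence $\hat b$ and $\hat A=\sum_{j\ge0}(P^jA(\cdot)-A)$ have norm at most $4\tau$, and $\sigma\le16L$. Set

$$
F(o,x)=\tilde b(o)-(A(o)-A)x,\qquad \hat F(o,x)=\hat b(o)-\hat A(o)x .
$$

Then $\hat F-P\hat F=F$, and

$$
x_{k+1}=x_k-\alpha_kAx_k+\alpha_kF(O_k,x_k),\qquad\|x_{k+1}-x_k\|\le\alpha_k(1+\|x_k\|).\tag{6}
$$

For a regular schedule, let $g_k=(k+1)\alpha_k\ge1$. Monotonicity of $g_k$ gives

$$
0\le\alpha_k-\alpha_{k+1}\le\alpha_k^2/g_k,\qquad \alpha_k/\alpha_{k+1}\le1+\alpha_k/g_k.\tag{7}
$$

## B Proofs of the main results

The lemmas used here are stated and proved in Appendix C.

**Proof of Theorem 4.1(a).** Fix $\epsilon\in(0,1/4)$ and let the integer $s$ be large. Apply Lemma C.2 to $\lceil\log_2(n/s)\rceil$ consecutive dyadic blocks. This gives

$$
\Pi_{s,n}\ge(s/2n)^{1+\epsilon}\quad(n\ge s),\qquad W_{s,n}\ge\tfrac14(s/n)^2\quad(n\ge2s).
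$$

*Small $T_s$.* Let $L\ge1$ and $L>T_s$. In Lemma C.3(a), $y_s>1/2$, and $y_n\ge\Pi_{s,n}/2$ for $n\ge s$. At $n=\lceil s^{2-3\epsilon}\rceil$, the quantity $ny_n^2$ is at least a constant times $s^{\epsilon+6\epsilon^2}$. Therefore

$$
H(L)>s,\qquad N(L)\ge s^{2-3\epsilon}.\tag{8}
$$

*Large $T_s$.* Lemma C.3(b) with $t=2s$ gives a problem in $\mathcal P(s)$ such that

$$
\mathbb E\|y_n\|^2\ge2^{-14}e^{cT_s}(s/n)^4\qquad(n\ge2s),\tag{9}
$$

with $c=\log4$. If $T_s\ge\log^2s$, Lemma C.3(c) gives (9) for an i.i.d. problem in $\mathcal P(s^{1+\epsilon})$, with $c=\epsilon/84$.

When $T_s$ is large, the right side of (9) exceeds $1$ at $n=\lceil2s\,e^{cT_s/5}\rceil$. So in either restricted class, $T_s\ge\log^2 s$ implies

$$
\min\big(H(s^{1+\epsilon}),\,N(s^{1+\epsilon})\big)\ge e^{cT_s/5}.\tag{10}
$$

*Combining the two cases.* Put $L_s=h((1+2\epsilon)\log s)$, so that $h(L_s)=s^{1+2\epsilon}$. If $T_s<L_s$ for infinitely many $s$, then (8) bounds the two upper limits from below by $1/(1+2\epsilon)$ and $(2-3\epsilon)/(1+2\epsilon)$.

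Otherwise $T_s\ge L_s\ge\log^2s$ for all large $s$. By (10), both ratios at $L=s^{1+\epsilon}$ are then at least

$$
\frac c5\cdot\frac{h((1+2\epsilon)\log s)}{h((1+\epsilon)\log s)},
$$

which tends to infinity by Lemma C.1(d). Letting $\epsilon\downarrow0$ proves the two bounds.

Finally, let $s=H(L)$, which we may assume finite. Lemma C.3(a) forces $T_s\ge L$, and hence $s\ge L$. For large $L$, (9) with $c=\log4$ gives $H(s)\ge4^{L/5}$. ∎

**Proof of Theorem 4.2.** Lemma C.4 gives $\|x_k\|_2\le C\sqrt L\,e^{T_{n_0}}$ for all $k$. Since $y_n=n^{-1}\sum_{k<n}x_k$, this proves the last claim.

It also bounds the terms with $k<m$ in $\sum_{k<n}(x_k-\zeta_{k+1})$ by $CLme^{T_{n_0}}$ in total. If $n>m$, apply Lemma C.5 with $s=m$ to the remaining terms, using $V_m\le CLe^{2T_{n_0}}$. Dividing by $n$ gives (5). ∎

**Proof of Theorem 4.1(b).** Differentiation shows that $0\le\ell'\le1$, and that $\ell'\ge1/2$ on $[e^2,\infty)$. By Lemma C.1, the schedule is regular and $g_k\le e^{2\sqrt{\log(k+1)}}$. Thus $T_n=n^{o(1)}$, and (5) proves efficiency.

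*The factor $e^{T_{n_0}}$.* Let $u=\log L$ be large. The bound on $g_k$ gives $\log n_0\le u+3\sqrt u$. Hence

$$
\ell(\log n_0)\le u':=u\Big(1-\frac1{2\log u}\Big).
$$

Comparing the sum with an integral, and using Lemma C.1(d),

$$
T_{n_0}\le1+\int_0^{\log n_0}h'(\ell(t))\,dt\le C+2h(u')=o(h(u)).
$$

Since $h(u)=\log h(L)$, we obtain $e^{T_{n_0}}=h(L)^{o(1)}$.

*The time $m$.* Put $v=\log h(L)$, so that $h(v)=L$. Fix $\epsilon\in(0,1)$. For large $L$ and all $n\ge h(L)^{1+2\epsilon}$, Lemma C.1 gives

$$
g_n\ge h'((1+\epsilon)v)\ge\frac{h((1+\epsilon)v)}{2v}\ge\frac{vL}2 .
$$

In particular, $m\le h(L)^{1+2\epsilon}+1$.

*Conclusion.* We have $L=h(L)^{o(1)}$. So, uniformly over $\mathcal P(L)$ and over $n\ge h(L)^{1+2\epsilon}$, (5) yields

$$
\|y_n\|_2\le\frac{(1+o(1))\sigma+o(1)}{\sqrt n}+\frac{h(L)^{1+3\epsilon}}n\qquad(L\to\infty).\tag{11}
$$

Since $\sigma\le16L$, we conclude that $H(L)\le h(L)^{1+4\epsilon}$ and $N(L)\le h(L)^{2+7\epsilon}$ for large $L$. ∎

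**Proof of Corollary 4.3.** Here $T_{n_0}=O(L^{(1-\xi)/\xi})$, and $m$ is polynomial in $L$. The right side of (5) is therefore at most

$$
\rho_n=e^{O(L^{(1-\xi)/\xi})}\big(n^{\xi/2-1}+n^{-\xi}\big).
$$

All three upper bounds follow from

$$
\|y_n\|_2\le\sigma/\sqrt n+\rho_n,\qquad \|\mathbb Ey_ny_n^\top-\Sigma/n\|\le2\sigma\rho_n/\sqrt n+\rho_n^2 .
$$

Replacing $\Sigma/n$ by $\Sigma/(n+1)$ costs at most $\sigma^2/n^2$.

For the lower bounds, use Lemma C.3(b) with $s=\lfloor L\rfloor$ and $t=\lfloor(s/4)^{1/\xi}\rfloor$. Then $T_t\ge t^{1-\xi}$ and $2t/s\le t^{1-\xi}/2$. For every $n>t$ we have $y_n\ge x_t/n$, so

$$
\mathbb Ey_n^2\ge\frac{4^{T_t-2t/s}}{4n^2}\ge\frac{2^{t^{1-\xi}}}{4n^2}.
$$

This problem has $\Sigma=0$, so the bounds on $H$ and $N$ follow. Taking $n=t+1$ gives the bound on $c_p$. ∎

**Proof of Theorem 4.4.** Put $\delta=2/L$, $y=(u,u')$ and $x=(p,q)$. With independent uniform signs $\varepsilon_k,\varepsilon_k'$, and starting from zero, consider

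$$
\begin{aligned}
u_{k+1}&=u_k+\beta_k(\varepsilon_k-u_k+p_k),&\qquad p_{k+1}&=p_k+\alpha_k(u_k-\delta p_k-\delta q_k),\\
u'_{k+1}&=u'_k+\beta_k(\varepsilon_k'u_k-u_k'),& q_{k+1}&=q_k+\alpha_k\delta p_k .
\end{aligned}
$$

Here $A_{11}=I$, $A_{12}=A_{21}=-e_1e_1^\top$, and

$$
A_{22}=\delta\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad Q_{22}=\frac1\delta\begin{pmatrix}1&1/2\\1/2&3/2\end{pmatrix}.
$$

Thus $\|Q_{22}\|\le L$. The $(1,1)$ entry of $A_{22}^{-1}$ vanishes, so $\Delta=I$. The fast equation has no additive noise. The covariance equations of [HKM24] therefore reduce to

$$
(\Delta-I/2)\Sigma^y+\Sigma^y(\Delta-I/2)^\top=e_1e_1^\top,
$$

which gives $\Sigma^y=e_1e_1^\top$.

*An unstable window.* Let $\Lambda=L/8$, and let $t$ be the first index with $(t+1)\alpha_t\ge\Lambda^2$. Then $t\ge\Lambda^2-1$. For $t/2\le k<t$, monotonicity of $\alpha_k$ gives

$$
\gamma:=\frac{(k+1)\alpha_k}{\Lambda^2}\in[1/2,1],\qquad\eta:=\Lambda\beta_k\in[\Lambda/t,1].
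$$

With $U=\Lambda u$, a noiseless step in this window reads

$$
U^+=U+\eta\Big(p-\frac U\Lambda\Big),\qquad p^+=p+\eta\gamma\Big(U-\frac{p+q}4\Big),\qquad q^+=q+\frac{\eta\gamma p}4 .
$$

On the cone $\{0\le p\le2U,\ 0\le q\le U+p\}$, we have

$$
\begin{aligned}
p^+&\ge p+\eta(3U/8-p/2)\ge0,\\
U^++p^+&\ge(1+\eta/4)(U+p)\ge q^+\ge0,\\
2U^+-p^+&\ge2U-p+\eta(2p-5U/4)\ge(1-\eta)(2U-p)\ge0 .
\end{aligned}
$$

So the cone is invariant, and $U\ge(U+p)/3$ on it. After at least $t/4$ steps in the window, a unit impulse in $u$ has therefore grown to at least $2^{\Lambda/16}/3$.

*Recording the growth.* The variable $u_k$ is a linear form in the $\varepsilon_j$ with deterministic coefficients. There are at least $0.09t$ indices $j\in[t/2,0.6t]$, and each has $\beta_j\ge1/t$. Hence

$$
\mathbb Eu_k^2\ge\frac{2^{L/64}}{100\,t}\qquad(0.9t\le k\le t).
$$

Since $nu_n'=\sum_{k<n}\varepsilon_k'u_k$, it follows that $n^2\,\mathbb E(u_n')^2\ge2^{L/64}/2000$ for all $n\ge t$.

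Let $B=10^{-4}\,2^{L/64}$. If $t\ge B$, the bound on $u_k$ proves the theorem at $n=t$. Otherwise the bound on $u_n'$ proves it at $n=\lceil B\rceil$. ∎

**Proof of Proposition 4.5.** Here $m\le CL^4$, $T_m\le CL$ and $T_{n_0}\le CL^{1/3}$. Let $n\to\infty$ with $L\le n^{1/64}$. Then $L\le s^{1/16}$, and eventually $s\ge m$. By Lemma C.4,

$$
L^8V_s\le CL^{10}s^{-3/4}+CL^9\exp\big(CL^{1/3}-s^{1/4}/(4L)\big)\to0
$$

uniformly. Since $s\le\sqrt n$, Lemma C.5 gives

$$
\frac1{\sqrt n}\Big\|\sum_{k=s}^{n-1}(x_k-\zeta_{k+1})\Big\|_2\le C\sigma\sqrt L\,n^{-1/8}+CL^4\big(n^{-1/4}+\sqrt{V_s}\big)=o(1)(\sigma+1).
$$

This proves efficiency, and bounds both times by $CL^{64}$. We have not tried to optimize the exponent. ∎

**Proof of Proposition 4.6.** At horizon $s$, write $\bar x_s=\sum_k\lambda_kx_k$. Put $\bar T=\sum_k\lambda_kT_k$ and $L=h^{-1}(s)\geq1$.

If $\bar T\le L$, Lemma C.3(a) gives $\bar x_s\ge1/2$. Hence $K(L)\ge s/4=h(L)/4$.

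If $\bar T>L$, Lemma C.3(b) and Jensen's inequality give $\bar x_s\ge2^{\bar T}$ with probability at least $1/64$. Hence $K(s)\ge s\,4^L/64\ge e^L/4=h(s)/4$.

For the upper bound, use (11) when $n\ge h(L)^{1+3\epsilon}$. For smaller $n$, use the last claim of Theorem 4.2. ∎

## C Lemmas

### C.1 Technical lemmas

**Lemma C.1.** *The function $h$ has the following properties.*

(a) *It is $C^1$ and convex, with $h'\ge h'(0)=1$ and $h\circ h=\exp$.*

(b) *The function $\log h'$ is 1-Lipschitz, and $h'(x)\le e^{2\sqrt x}$.*

(c) *We have $h'(x)\ge h(x)/x$ for $x\ge1$, and $h(x)/x^r\to\infty$ for every $r$.*

(d) *For each $c>0$ and all large $x$, $h(x+cx/\log x)\ge x^2h(x)$.*

**Lemma C.2.** *Every efficient schedule satisfies $\Pi_{s,2s}\to1/2$.*

**Lemma C.3.** *Fix any schedule. There are problems with $b(\cdot)=0$ that have the following properties.*

(a) *For $L\ge1$, a one-state scalar problem in $\mathcal P(L)$ has $x_k\ge\max(0,1-T_k/(2L))$ for all $k$.*

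(b) *For each integer $s\ge4$, a two-state scalar problem in $\mathcal P(s)$ has $x_k\ge0$ for all $k$. For each $t$, with probability at least $\frac14\,16^{-t/s}$, it has $x_k\ge2^{T_k}$ for all $k\le t$.*

(c) *Fix $\epsilon\in(0,1/4)$. For each large $s$ with $T_s\ge\log^2s$, an i.i.d. problem in $\mathcal P(s^{1+\epsilon})$ satisfies*

$$
\mathbb E\|y_n\|^2\ge\tfrac14\,e^{\epsilon T_s/84}\,W_{s,n}^2\qquad(n\ge2s).
$$

The last two lemmas concern a regular schedule and a problem in $\mathcal P(L)$. Their proofs use the Poisson-equation correction of [MP84, HKM24] and summation by parts as in [PJ92, MB11].

**Lemma C.4.** *We have $\mathbb E\|x_k\|^2\le CLe^{2T_{n_0}}$ for all $k$. Moreover, there are numbers $V_k$, $k\ge n_0$, such that $\frac14\mathbb E\|x_k\|^2\le V_k\le CLe^{2T_{n_0}}$ and*

$$
V_k\le CL^2\alpha_k+V_s\,e^{-(T_k-T_s)/(4L)}\qquad(m\le s\le k).
$$

**Lemma C.5.** *For $m\le s<n$,*

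$$
\Big\|\sum_{k=s}^{n-1}(x_k-\zeta_{k+1})\Big\|_2\le6\sigma\sqrt{L/\alpha_n}+CL^{7/2}\big(T_n+s\sqrt{V_s}\big).
$$

### C.2 Proofs of the technical lemmas

**Proof of Lemma C.1.** We use induction over the intervals $[0,1],[1,e],[e,e^e],\dots$. For $x\ge1$,

$$
h'(x)=e^{h(\log x)-\log x}\,h'(\log x).\tag{12}
$$

(a) Values and derivatives match at $1/2$ and at $1$, and hence at all later junctions. If $h'$ is nondecreasing and at least $1$ on $[0,a]$, then $h(t)-t$ is positive and nondecreasing there. By (12), the same two properties of $h'$ extend to $[0,e^a]$.

The identity $h(h(x))=e^x$ is immediate on $[0,1/2]$ and on $[1/2,1]$. For $x\ge1$ it follows from $h(h(x))=\exp\big(h(h(\log x))\big)$.

(b) Since $h(t)\ge t$, we have $h'(t)^2\le h'(t)h'(h(t))=e^t$. Let $\psi=(\log h')'$, which is defined off a discrete set and is at most $1$ on $[0,1]$. By (12) and induction,

$$
\psi(x)=\frac{h'(\log x)-1+\psi(\log x)}x\le x^{-1/2}\qquad(x\ge1).
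$$

Thus $0\le\psi\le\min(1,x^{-1/2})$, and both claims follow by integration.

(c) The first claim follows from (12). Since $h'\ge e^{1/2}$ on $[1,\infty)$, we have $h(t)-t\to\infty$, and (12) gives $h'\to\infty$. Hence $\log h(x)/\log x=h(\log x)/\log x\to\infty$.

(d) By (c), $h'(\log x)\ge\log^3x$ for large $x$. By convexity,

$$
\log\frac{h(x+cx/\log x)}{h(x)}\ge h'(\log x)\log\Big(1+\frac c{\log x}\Big)\ge2\log x .\qquad∎
$$

**Proof of Lemma C.2.** For $a\in\{1/2,1\}$, take the scalar problem with $A(\cdot)=a$, $b(O_k)=O_k$, i.i.d. uniform signs $O_k$, and $x_0=y_0=1$. It has $\sigma^2=a^{-2}$. Write

$$
y_n=c_n+\sum_{j<n}\theta_{n,j}O_j
$$

with deterministic coefficients. This identity holds for arbitrary real inputs $O_j$.

Substitute $O_j=a$ for $j<r$ and $O_j=0$ for $j\ge r$. Then $x_r=y_r=1$, so

$$
R^a_{r,n}:=c_n+a\sum_{j<r}\theta_{n,j}=\Pi_{r,n}+\sum_{k=r}^{n-1}w_{n,k}\prod_{l=r}^{k-1}(1-a\alpha_l).\tag{13}
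$$

In particular $R^a_{n,n}=1$. Efficiency says that $\limsup n\big(c_n^2+\sum_j\theta_{n,j}^2\big)\le a^{-2}$. Therefore $c_n\to0$, and

$$
0\le n\sum_{j<n}\Big(a\theta_{n,j}-\frac1n\Big)^2=na^2\sum_{j<n}\theta_{n,j}^2-1+2c_n\le o(1).
$$

By Cauchy–Schwarz,

$$
\max_{r\le n}\big|R^a_{r,n}-r/n\big|\to0.\tag{14}
$$

This already gives $\Pi_{s,2s}\le R^1_{s,2s}=1/2+o(1)$.

For the reverse inequality, fix $\delta\in(0,1)$. Let $r=\lfloor(1-\delta)s\rfloor$ and $\phi_k=\prod_{l=r}^{k-1}(1-\alpha_l/2)$. By (13), $R^{1/2}_{r,s}\ge\phi_s$. So for large $s$, (14) gives $\phi_k\le1-\delta/2$ for all $k\ge s$. Since $0\le1-\alpha_l\le(1-\alpha_l/2)^2$,

$$
o(1)=R^{1/2}_{r,2s}-R^1_{r,2s}\ge\sum_{k=r}^{2s-1}w_{2s,k}(\phi_k-\phi_k^2)\ge\frac\delta2\sum_{k=s}^{2s-1}w_{2s,k}\phi_k .
$$

Consequently,

$$
\frac{1-\delta}2+o(1)=R^{1/2}_{r,2s}\le\Pi_{r,2s}+\sum_{k=r}^{s-1}w_{2s,k}+o(1)=\Pi_{s,2s}+o(1).
$$

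Let $\delta\downarrow0$. ∎

**Proof of Lemma C.3.** (a) Take $A=1/(2L)$ and $x_0=1$. Then $\tau=1$, $Q=L$, and $x_k=\prod_{j<k}(1-\alpha_j/(2L))$.

(b) Take states $\pm1$ with $A(o)=o$, $\mu(-1)=1/4$ and $x_0=1$. At each step, redraw the state from $\mu$ with probability $2/s$, and otherwise keep it. Then $A=1/2$ and $Q=1$. Also $\tau\le s$, because $(1-2/s)^s<1/4$.

All factors $1-\alpha_kO_k$ are nonnegative. The first $t$ states all equal $-1$ with probability at least $\frac14(1-2/s)^t\ge\frac14\,16^{-t/s}$. On that event, $x_k=\prod_{j<k}(1+\alpha_j)\ge2^{T_k}$ for $k\le t$.

(c) We place the noise in the corner of a Jordan block, a destabilizing mechanism studied in continuous time in [PW88].

*The problem.* Let $d$ be the least integer with $4^{d-2}\ge s^{1+\epsilon/2}$. For large $s$, $d\le\log s$. Use coordinates $0,\dots,d$. Let $E$ be the shift on coordinates $1,\dots,d$, so that $Ee_i=e_{i+1}$ for $i<d$ and $Ee_d=0$. With i.i.d. uniform signs $O_k$, take

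$$
A=\frac1{4s}\oplus\frac{I-2E}5,\qquad A(o)=A-\frac o5(e_0+e_1)e_d^\top,\qquad x_0=e_1 .
$$

Then $\|A(o)\|\le(3+\sqrt2)/5<1$. Expanding the exponential gives

$$
\|e^{-(I-2E)t/5}\|\le2^d\,\mathbb P\big(\mathrm{Poisson}(t/5)<d\big).
$$

This probability integrates to $5d$ over $t\geq0$. So $\|Q\|\le\max(2s,\,5d\,4^d)\le s^{1+\epsilon}$ for large $s$.

*A renewal equation.* Put $a_k=\alpha_k/5$. The variables $\eta_k=a_kO_kx_k^{(d)}$ are martingale differences. Let $r_k=\mathbb E\eta_k^2$, and set $r_{-1}=1$ to represent the initial condition.

Consider auxiliary independent trials with success probabilities $a_l$. Let $f_{j,k}$ be the probability that the $d$-th success after trial $j$ occurs at trial $k$. The $(d,1)$ entry of $\prod_{l=j+1}^{k-1}\big((1-a_l)I+2a_lE\big)$ is $2^{d-1}$ times the probability of exactly $d-1$ successes in trials $j+1,\dots,k-1$. By orthogonality of the $\eta_j$,

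$$
r_k=4^{d-1}\sum_{j=-1}^{k-1}f_{j,k}^2\,r_j.\tag{15}
$$

Suppose $T_{j+1}\le T_s-20d$. Let $t\le s$ be the first index with $T_t\ge T_{j+1}+20d$. The number of successes in trials $j+1,\dots,t-1$ has mean at least $4d$, and its variance is at most its mean. By Chebyshev's inequality, $\sum_{j<k<t}f_{j,k}\ge1/2$. By Cauchy–Schwarz,

$$
\sum_{j<k<t}f_{j,k}^2\ge\frac1{4s}.
$$

Every $k$ in this sum satisfies $T_{k+1}\le T_{j+1}+21d$.

Expand (15) as a sum over increasing chains of indices starting at $-1$. Keep the chains made of $M=\lfloor T_s/(21d)\rfloor$ steps of the kind just described. For large $s$ we have $M\ge T_s/(42\log s)$, so

$$
\sum_{k=0}^{s-1}r_k\ge\big(4^{d-2}/s\big)^M\ge s^{\epsilon M/2}\ge e^{\epsilon T_s/84}.
$$

*The average.* Coordinate $0$ satisfies

$$
x_k^{(0)}=\sum_{j<k}\eta_j\prod_{l=j+1}^{k-1}\Big(1-\frac{\alpha_l}{4s}\Big).
$$

These products are nonnegative, and are at least $1/2$ when $k<2s$. So each $\eta_j$ with $j<s$ has coefficient at least $W_{s,n}/2$ in $y_n^{(0)}$. Orthogonality completes the proof. ∎

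**Proof of Lemma C.4.** By (6), $1+\|x_k\|\le2e^{T_k}$, which covers $k\le n_0$. Let $G(o,x)=2x^\top Q\hat F(o,x)$. Then

$$
|G(o,x)|\le8L\|x\|(1+\|x\|),\qquad |G(o,x')-G(o,x)|\le8L(1+\|x\|+\|x'\|)\|x'-x\| .
$$

Put $U_k=x_k^\top Qx_k+\alpha_kG(O_k,x_k)$. From (6), (7) and the Poisson equation,

$$
\begin{aligned}
&x_{k+1}^\top Qx_{k+1}\le x_k^\top Qx_k-\alpha_k\|x_k\|^2+2\alpha_kx_k^\top QF(O_k,x_k)+L\alpha_k^2(1+\|x_k\|)^2,\\
&\mathbb E[G(O_{k+1},x_k)\mid O_0,\dots,O_k]=G(O_k,x_k)-2x_k^\top QF(O_k,x_k),\\
&|\alpha_{k+1}G(O_{k+1},x_{k+1})-\alpha_kG(O_{k+1},x_k)|\le CL\alpha_k^2(1+\|x_k\|^2).
\end{aligned}
$$

Combining these, for an absolute constant $C_1\ge1$,

$$
\mathbb EU_{k+1}\le\mathbb EU_k-\alpha_k\mathbb E\|x_k\|^2+C_1L\alpha_k^2\big(1+\mathbb E\|x_k\|^2\big).
$$

Take $c_*=1/(64C_1)$. For $k\ge n_0$ we then have $|\alpha_kG(o,x)|\le\|x\|^2/4+128L^2\alpha_k^2$. Thus $V_k:=\mathbb EU_k+128L^2\alpha_k^2$ satisfies

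$$
\tfrac14\mathbb E\|x_k\|^2\le V_k\le2L\,\mathbb E\|x_k\|^2+256L^2\alpha_k^2 .
$$

With $C_2=C_1+1$, it follows that

$$
V_{k+1}\le\Big(1-\frac{\alpha_k}{4L}\Big)V_k+C_2L\alpha_k^2.\tag{16}
$$

By induction, $V_k\le\max(V_{n_0},\,4C_2L^2\alpha_{n_0})\le CLe^{2T_{n_0}}$.

For $k\ge m$, (7) gives $\alpha_k-\alpha_{k+1}\le\alpha_k^2/(16L)$. With $D=8C_2L^2$, (16) then implies

$$
V_{k+1}-D\alpha_{k+1}\le\Big(1-\frac{\alpha_k}{4L}\Big)(V_k-D\alpha_k).
$$

Iterating from $s$ proves the last claim. ∎

**Proof of Lemma C.5.** Put $Z=T_n+s\sqrt{V_s}\ge1$. Since $g_k\ge16L$ for $k\geq s$, we have $T_k-T_s\ge16L\log\frac{k+1}{s+1}$. Lemma C.4 therefore gives

$$
\|x_k\|_2\le CL\sqrt{\alpha_k}+2\sqrt{V_s}\Big(\frac{s+1}{k+1}\Big)^2 .
$$

Summing,

$$
\Big(\sum_{k=s}^{n-1}\|x_k\|_2^2\Big)^{1/2}+\sum_{k=s}^{n-1}\alpha_k(1+\|x_k\|_2)\le CLZ.\tag{17}
$$

*Decomposition.* Let $z_k=x_k+\alpha_k\hat F(O_k,x_k)$. Substitution in (6) gives

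$$
z_{k+1}=(I-\alpha_kA)z_k+\alpha_k(A\zeta_{k+1}+D_{k+1})+r_k,
$$

where

$$
\begin{aligned}
D_{k+1}&=-\big(\hat A(O_{k+1})-P\hat A(O_k)\big)x_k,\\
r_k&=\alpha_k^2A\hat F(O_k,x_k)+\alpha_{k+1}\hat F(O_{k+1},x_{k+1})-\alpha_k\hat F(O_{k+1},x_k).
\end{aligned}
$$

The $D_{k+1}$ are martingale differences with $\|D_{k+1}\|\le8L\|x_k\|$. Also $\|r_k\|\le CL\alpha_k^2(1+\|x_k\|)$.

Define $u_s=0$, $u_{k+1}=(I-\alpha_kA)u_k+\alpha_k\zeta_{k+1}$, and $e_k=z_k-Au_k$. Then

$$
x_k-\zeta_{k+1}=(x_k-z_k)+\frac{u_k-u_{k+1}}{\alpha_k}+e_k .
$$

By (17), the sum of the first terms has $\|\cdot\|_2$-norm at most $CL^2Z$.

*The second terms.* Let $\Phi_{j,k}=\prod_{l=j}^{k-1}(I-\alpha_lA)$, whose factors commute. Write $\|v\|_Q^2=v^\top Qv$. For $j\ge m$,

$$
\|(I-\alpha_jA)v\|_Q^2\le\|v\|_Q^2-\tfrac12\alpha_j\|v\|^2.\tag{18}
$$

Fix $v$ and put $v_j=\Phi_{j,k}v$, so that $v_j=(I-\alpha_jA)v_{j+1}$. By (7) and (18),

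$$
\alpha_{j+1}\|v_{j+1}\|_Q^2-\alpha_j\|v_j\|_Q^2\ge\tfrac14\alpha_j^2\|v_{j+1}\|^2 .
$$

Summing over $j$ gives $\sum_{j=s}^{k-1}\alpha_j^2\|\Phi_{j+1,k}v\|^2\le4L\alpha_k\|v\|^2$. The $\zeta_j$ are uncorrelated and identically distributed, so $\|u_k\|_2\le2\sigma\sqrt{L\alpha_k}$.

Now sum by parts, and use $(a-b)/\sqrt a\le2(\sqrt a-\sqrt b)$ for $a\ge b>0$:

$$
\Big\|\sum_{k=s}^{n-1}\frac{u_k-u_{k+1}}{\alpha_k}\Big\|_2\le\frac{\|u_n\|_2}{\alpha_{n-1}}+\sum_{k=s+1}^{n-1}\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)\|u_k\|_2\le6\sigma\sqrt{\frac L{\alpha_n}} .
$$

*The third terms.* By (18), $\|\Phi_{j,k}\|\le\sqrt{2L}\prod_{l=j}^{k-1}(1-\alpha_l/(4L))$. Together with (7), this gives

$$
\alpha_j\|\Phi_{j,k}\|\le\sqrt{2L}\,\alpha_k\prod_{l=j}^{k-1}\Big(1-\frac{\alpha_l}{8L}\Big).
$$

The right side telescopes when summed over $k$. Hence $S_j=\sum_{k=j}^{n-1}\Phi_{j,k}$ satisfies $\|S_j\|\le CL^{3/2}/\alpha_j$. We have

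$$
\sum_{k=s}^{n-1}e_k=S_sz_s+\sum_{j=s}^{n-2}S_{j+1}(\alpha_jD_{j+1}+r_j).
$$

Here $\alpha_j\le2\alpha_{j+1}$. Also $\|z_s\|_2/\alpha_s\le CLZ$, because $1/\alpha_s\le s+1$. Use orthogonality for the $D_{j+1}$ and the triangle inequality for the $r_j$. By (17), the sum has norm at most $CL^{7/2}Z$.

Adding the three contributions proves the lemma. ∎
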